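# Relative entropy in sequential decision problems with lasting actions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian agent with an inaccurate belief observes a stream of outcomes that he cannot influence. Actions and outcomes are finite in number and payoffs are bounded. Lehrer and Smorodinsky showed that relative entropy close to zero makes a patient agent nearly optimal, provided that no payoff depends on an earlier action. We let the payoff of each stage depend on an arbitrary prescribed set of earlier actions. For every such dependence structure we determine, up to universal constant factors, the largest long-run loss compatible with a given relative entropy, the worst case being taken over payoff functions, beliefs and true distributions. This yields a necessary and sufficient condition on the structure for zero relative entropy to guarantee long-run optimality. The results hold for average and for discounted payoffs, and the upper bound applies, with high probability, to realized payoffs.

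*Keywords:* Relative entropy; Sequential decision problems; Dependence on past actions

## 1. Introduction

An agent chooses an action at every stage and then sees an outcome drawn by nature. He plans optimally against a subjective distribution of the outcomes, which need not be the true one. Lehrer and Smorodinsky (2000, Theorem 1) measure his error by the relative entropy, the exponential rate of the likelihood ratio along the realized sequence. They prove that when this rate is near zero, a patient agent earns almost as much as one who knows the truth.

In their model an action matters only at the stage at which it is taken, so the agent never has to look ahead. Investments, contracts and decisions subject to later review are not of this kind. We ask on which past actions the payoffs may depend if the theorem is to remain true, and how large the loss then is.

We answer both questions for every pattern of dependence, keeping the assumptions that outcomes are exogenous and observed, that actions and outcomes are finite in number, and that payoffs are bounded. To each pattern we attach an explicit function $\rho$, defined without reference to beliefs or strategies. For payoffs in $[0,1]$ and relative entropy above $-\delta$, the worst long-run loss lies between $\rho(\delta)/45$ and $84\rho(\delta)$. The theorem therefore extends to a pattern exactly when $\rho(\delta)\to0$ as $\delta\to0$.

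The function $\rho$ reflects two sources of loss. The first is *commitment*: a payoff that depends on an old action is a bet on all the outcomes in between. The second is *deterrence*: the same few distant payoffs may keep the agent from profitable actions again and again. Deterrence can cause a constant loss at zero relative entropy even when the payoffs that depend on past actions have density zero. Our upper bound says that there is no third source.

When only the current action matters, quantitative bounds are known. Merhav and Feder (1998), Hutter (2003) and Gossner and Tomala (2008) bound the expected loss in terms of the Kullback–Leibler divergence, and Frey et al. (2026) give high-probability bounds. These are the closest results to ours. Backhoff et al. (2017) use relative entropy to control the values of finite-horizon programs under Lipschitz and convexity assumptions.

Dependence on past actions has been studied by Merhav et al. (2002), Anava et al. (2015) and Kumar et al. (2023). They design algorithms against adversarial sequences, whereas our agent simply maximizes subjective expected utility. For environments that react to the agent, Ryabko and Hutter (2006) give sufficient conditions for the existence of an asymptotically optimal policy, and Orseau (2013) shows that a Bayesian may fail by exploring too little. Exploration plays no role here. We know of no earlier characterization of the patterns for which relative entropy guarantees optimality.

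Section 2 gives examples. Section 3 presents the model and the results, Section 4 contains the proofs, and Section 5 discusses the scope of the theorem.

## 2. Motivating examples

In each example $J_t$ is the set of stages whose actions may affect the payoff of stage $t$. The stated rates are verified in Section 3.4.

**Example 1.** Let $J_t=\{t\}$, as in Lehrer and Smorodinsky (2000). At relative entropy $-\delta$ the worst loss has order $\sqrt\delta$.

**Example 2.** Some stages are *audits*, whose payoffs may depend on all actions so far. At the other stages $J_t=\{t\}$. Suppose that the audits are the perfect squares.

Fix $m$ and a long horizon $T$. Divide the first half of the horizon into rounds of $m$ stages, and pick $m$ audits in the second half. The agent believes that each round ends with an alarm with probability $1/2$, independently. In truth there is never an alarm, so the log-likelihood ratio grows by only $(\log 2)/m$ per stage.

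Until the first alarm, a risky action pays $1/3$ at every non-audit stage of a round, and a safe action pays nothing. If the first alarm ends round $j$, the $i$th selected audit pays $1$ provided that the $i$th action of round $j$ was safe. In every round the agent compares $1/3$ with $1/2$ and plays safe. His average loss is about $1/6$, however large $m$ is.

If the audits are the powers of two, no such construction is possible. The worst loss again has order $\sqrt\delta$.

**Example 3.** Fix a positive integer $b$. If $t$ is an odd multiple of $2^k$, let $J_t$ consist of $t$ and, when it is positive, $t-2^{bk+1}$. The worst loss has order $\sqrt\delta$ for $b=1$, order $\sqrt\delta\log(1/\delta)$ for $b=2$, and order $\delta^{1/b}$ for $b\ge3$.

## 3. Model and results

### 3.1. Decisions with lasting actions

The outcome set $\Omega$ and the action set $A$ are finite, and each has at least two elements. Let $\mathcal F_t$ be the algebra on $\Omega^{\mathbb N}$ generated by the first $t$ outcomes, and let $\omega^t$ be its atom containing $\omega$. Intervals of stages are sets of integers. For a sequence $x$ and a set of stages $S$ we write $x(S)=\sum_{t\in S}x_t$. Logarithms are natural.

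A *dependence structure* is a sequence of sets with $t\in J_t\subseteq[1,t]$. Put
$$I_t=[\min J_t,\,t].$$
A *payoff function* is a sequence of maps $u_t:A^{J_t}\times\Omega^t\to[0,1]$. Payoffs bounded in absolute value by $M$ are covered by rescaling, which multiplies all losses by $2M$.

A *strategy* $f$ is a sequence of $\mathcal F_{t-1}$-measurable maps $f_t:\Omega^{\mathbb N}\to A$. The random payoff it yields at stage $t$ is denoted $u_t(f)$.

### 3.2. Long-run payoffs

An *evaluation* is a sequence $w_t\ge0$ with $\sum_t w_t\le1$. Let $U_w(f)=\sum_t w_tu_t(f)$. We consider two criteria:

- The *average criterion* uses $w_t=1/T$ for $t\le T$ and $w_t=0$ afterwards, with $T\to\infty$.
- The *discounted criterion* uses $w_t=(1-r)r^t$, with $r\to1$.

Once a criterion is fixed, limits in $w$ are taken along it.

### 3.3. Subjective optimization

Let $\mu$ be the true distribution on $\Omega^{\mathbb N}$ and $\tilde\mu$ the agent's belief. A strategy is *$(Q,w)$-optimal* if it maximizes $\mathbb E_QU_w$. Such a strategy exists by compactness. For each $w$ select a $(\mu,w)$-optimal strategy $f^w_\mu$ and a $(\tilde\mu,w)$-optimal strategy $f^w_{\tilde\mu}$. The realized *loss* is
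$$L_w=U_w(f^w_\mu)-U_w(f^w_{\tilde\mu}).$$
We write $L_T$ and $L_r$ for the two criteria.

### 3.4. Entropy and optimality

**Definition 1** (Lehrer and Smorodinsky, 2000). Let $\ell_t(\omega)=\log\big(\mu(\omega^t)/\tilde\mu(\omega^t)\big)$. The *relative entropy* at $\omega$ is $h(\omega)=\liminf_t\big(-\ell_t(\omega)/t\big)$.

By Markov's inequality and the Borel–Cantelli lemma, $h\le0$ holds $\mu$-almost surely. The next two definitions involve only the structure, the evaluation and a number $\delta>0$.

**Definition 2.** A *$\delta$-schedule* is a sequence $e_t\ge0$ with $e([1,t])\le\delta t$ for all $t$. The *commitment index* is
$$\Phi_w(\delta)=\sup_e\ \sum_t w_t\min\Big\{1,\sqrt{e(I_t)}\Big\},$$
where $e$ ranges over the $\delta$-schedules.

**Definition 3.** A *link out of* a finite interval $B$ is a pair of stages $(t,s)$ with
$$J_t\subseteq B,\qquad s>\max B,\qquad J_t\cap J_s\neq\emptyset .$$
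A *cover* is a set of stages containing at least one member of each such link. Let $\kappa_w(B)$ be the infimum of $w(C)$ over the covers $C$.

A finite family of disjoint finite intervals $B_1<B_2<\cdots$ is *$\delta$-admissible* if $j\le\delta\max B_j$ for every $j$. The *deterrence index* is
$$\Gamma_w(\delta)=\sup\sum_j\kappa_w(B_j),$$
the supremum being over the $\delta$-admissible families.

A late stage may be counted in $\kappa_w(B_j)$ for many $j$. This is the repeated use of the audits in Example 2. Finally, put
$$R_w(\delta)=\Phi_w(\delta)+\Gamma_w(\delta),\qquad \rho(\delta)=\limsup_wR_w(\delta),\qquad \rho(0)=\lim_{\delta\downarrow0}\rho(\delta).$$
The last limit exists by monotonicity.

**Theorem 1.** *Fix a dependence structure and one of the two criteria.*

*(a) Let $\mu,\tilde\mu$ be arbitrary and let $\delta,\varepsilon>0$. For the average criterion there is $T_0$ such that, for every payoff function and every selection of optimal strategies,*
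$$\mu\big(h>-\delta\ \text{ and }\ |L_T|>84\rho(\delta)+\varepsilon\ \text{ for some }T>T_0\big)\le\varepsilon .$$
*For the discounted criterion there is $r_0<1$ such that, for every payoff function, every selection and every $r>r_0$,*
$$\mu\big(h>-\delta\ \text{ and }\ |L_r|>84\rho(\delta)+\varepsilon\big)\le\varepsilon .$$
*If the selected strategies do not vary with $r$, the union of these events over $r>r_0$ also has probability at most $\varepsilon$.*

*(b) For every $\delta\ge0$ there are $\mu$, $\tilde\mu$ and a payoff function such that $h\ge-\delta\log2$ holds $\mu$-almost surely and, for every selection of optimal strategies,*
$$\limsup_w\ \mathbb E_\mu L_w\ \ge\ \rho(\delta)/45 .$$

For $\delta>0$ the measures in (b) satisfy $h>-\delta$, so the two parts match up to a universal factor.

**Corollary 1.** *For a given structure and criterion the following are equivalent.*

1. *$\rho(0)=0$.*
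2. *For every $\varepsilon>0$ there is $\delta>0$, independent of $\mu$ and $\tilde\mu$, for which Theorem 1(a) holds with $\varepsilon$ in place of $84\rho(\delta)+\varepsilon$.*
3. *Whenever $h=0$ holds $\mu$-almost surely, $\mathbb E_\mu L_w\to0$ for every payoff function and every selection of optimal strategies.*

We now return to the examples, with $\delta\le1$. The calculations apply to both criteria.

**Example 1 revisited.** There are no links. Since $w$ is nonincreasing, summation by parts gives $\sum_t w_te_t\le\delta$ for every $\delta$-schedule. Hence $\Phi_w(\delta)\le\sqrt\delta$ by Cauchy–Schwarz, and the schedule $e\equiv\delta$ shows that $\rho(\delta)=\sqrt\delta$.

Strategies that optimize stage by stage are optimal for every $w$. We thus recover the theorem of Lehrer and Smorodinsky, with $\delta$ a universal multiple of $\varepsilon^2$. Section 5.1 explains a necessary change in the order of its quantifiers.

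**Example 2 revisited.** In both versions the weight of the audits tends to zero, so $\Phi_w(\delta)\to\sqrt\delta$.

Let the audits be the powers of two. The audits after $B$ form a cover, and an audit $s$ comes after at most $\delta s$ members of an admissible family. Thus $\Gamma_w(\delta)\le\delta\sum_{j\ge1}2^jw_{2^j}\le2\delta$, and $\rho(\delta)\le\sqrt\delta+2\delta$.

Let the audits be the squares. Take $m=\lceil1/\delta\rceil$ and $B_j=((j-1)m,jm]$. A cover for $B_j$ contains all its non-audit stages or all later audits. Fix $\eta\in(0,1)$. For the average criterion let $K=T$ and consider $jm\le(1-\eta)K$. For the discounted criterion let $K=1/(1-r)$ and consider $jm\le K/\eta$.

The number of squares in $(jm,jm+\eta K]$ tends to infinity, uniformly in these $j$. Each of them weighs at least a fixed fraction of any stage of $B_j$. So eventually $\kappa_w(B_j)$ is at least the weight of the non-audit stages of $B_j$. Summing and letting $\eta\to0$ gives $\rho(\delta)\ge1$ for every $\delta>0$.

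**Example 3 revisited.** Call the odd multiples of $2^k$ class $k$. The elements of $J_t$ lie in the same class as $t$, so every link has the form $(\min J_s,s)$. A stage $s$ is therefore linked to at most one member $B_j$ of a family, and then $\max B_j\in I_s$. The schedule that puts one unit on each $\max B_j$ gives $\Gamma_w\le\Phi_w$.

Class $k$ has at most $T2^{-k}$ stages up to $T$, and each stage lies in at most $2\cdot2^{(b-1)k}$ of the intervals $I_t$ of that class. By Cauchy–Schwarz the class contributes at most
$$2^{-k}\min\big\{1,\sqrt{2\delta\,2^{bk}}\big\}$$
to $\Phi_w$. This carries over to discounting, which is a mixture of averages. The schedule $e\equiv\delta$ attains at least half of this amount in the limit. Summing over $k$ gives the three rates.

### 3.5. From expected to realized losses

Part (a) rests on two propositions that hold for every evaluation. Let
$$D_t(P\Vert Q)=\mathbb E_P\log\big(P(\omega^t)/Q(\omega^t)\big).$$

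**Proposition 1.** *Let $n\ge1$, and suppose that $D_t(P\Vert Q)\le\delta t-3$ for all $t\ge n$. If $\tilde f$ is $(Q,w)$-optimal, then for every strategy $f$,*
$$\mathbb E_P\big[U_w(f)-U_w(\tilde f)\big]\le84\,\Phi_w(\delta)+25\,\Gamma_w(\delta)+w([1,n]).$$

The second proposition replaces the expected divergence by the realized likelihood ratio. Define
$$\Lambda_n=\{\ell_t\le\delta t-\sqrt t-3\ \text{ for all }t\ge n\}.$$

**Proposition 2.** *If $\delta n\ge\sqrt n+3$, then*
$$\mu\Big(\Lambda_n\cap\big\{|L_w|>84R_w(\delta)+w([1,n])\big\}\Big)\le2e^{-\sqrt n}.$$

## 4. Proofs

We begin with Proposition 1. Write $D_t=D_t(P\Vert Q)$ and $d_t=D_t-D_{t-1}$. All $D_t$ are finite, so finite histories of $Q$-probability zero may be ignored. By the chain rule, $d_t\ge0$ is the $P$-expected divergence between the two forecasts of outcome $t$. Jensen's inequality, applied after each history, gives
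$$\mathbb E_P\log\frac{Z}{\mathbb E_Q[Z\mid\mathcal F_{t-1}]}\le d_t \tag{1}$$
for every positive $\mathcal F_t$-measurable $Z$.

The first lemma is a change-of-measure bound that does not depend on the length of the interval. It plays the part of the total-variance bounds used for Markov decision processes (Azar et al., 2013).

**Lemma 1.** *Let $B=(p,q]$, and let $X_p,\dots,X_q$ be adapted with values in $[0,N]$. Suppose that for $t\in B$,*
$$\mathbb E_Q[X_t\mid\mathcal F_{t-1}]=X_{t-1}-\alpha_t+\beta_t,$$
*where $\alpha_t,\beta_t\ge0$ are $\mathcal F_{t-1}$-measurable. If $\lambda>0$ and $d(B)\le\lambda^2$, then*
$$\mathbb E_P\Big[X_q-X_p+\frac1{1+\lambda}\sum_{t\in B}\alpha_t-\sum_{t\in B}\beta_t\Big]\le\tfrac32\lambda N .$$

**Proof.** The case $N=0$ is immediate, so by scaling let $N=1$. Put $\varphi(x)=\lambda^{-1}\log(1+\lambda x)$ and $\bar X_t=\mathbb E_Q[X_t\mid\mathcal F_{t-1}]$. By (1),
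$$\mathbb E_P[\varphi(X_t)-\varphi(\bar X_t)]\le d_t/\lambda .$$
On $[0,1]$ we have $(1+\lambda)^{-1}\le\varphi'\le1$. The mean value theorem gives
$$\varphi(X_{t-1})-\varphi(\bar X_t)\ge\frac{\alpha_t}{1+\lambda}-\beta_t .$$
Consequently
$$\mathbb E_P\Big[\varphi(X_t)-\varphi(X_{t-1})+\frac{\alpha_t}{1+\lambda}-\beta_t\Big]\le d_t/\lambda .$$
Sum over $B$ and use $x-\lambda/2\le\varphi(x)\le x$. ∎

We shall compare problems in which only some of the payoffs are counted. For a finite set $S$ of stages let
$$J(S)=\bigcup_{t\in S}J_t,\qquad U^S(g)=\sum_{t\in S}w_tu_t(g).$$
Define the continuation value and the Bellman gap of a strategy $g$ by
$$V^S_t(g)=\max\big\{\mathbb E_Q[U^S(g')\mid\mathcal F_t]:\ g'_i=g_i\text{ for }i\le t\big\},$$
$$G^S_t(g)=V^S_{t-1}(g)-\mathbb E_Q[V^S_t(g)\mid\mathcal F_{t-1}]\ \ge0 .$$
The maximum is taken on each atom separately. Since actions affect neither the outcomes nor the availability of other actions, the following hold.

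- **(V1)** If $J(S)\cap J(S')=\emptyset$, then $V^{S\cup S'}=V^S+V^{S'}$ and $G^{S\cup S'}=G^S+G^{S'}$.
- **(V2)** If $t\notin J(S)$, then $G^S_t=0$.
- **(V3)** If $J(S)\subseteq(p,q]$, then $V^S_p(g)$ does not depend on $g$, and $V^S_q(g)=U^S(g)$.
- **(V4)** If $S'\subseteq S$, then $0\le V^S_t(g)-V^{S'}_t(g)\le w(S\setminus S')$.

The next lemma bounds what an optimal agent expects to give up inside an interval for the sake of other payoffs.

**Lemma 2.** *Let $\tilde f$ be $(Q,w)$-optimal, $B=(p,q]$ and $S=\{t:J_t\subseteq B\}$. For $p\le t\le q$,*
$$0\le V^S_t(\tilde f)-\mathbb E_Q[U^S(\tilde f)\mid\mathcal F_t]\le\kappa_w(B)+w(B\setminus S).$$

**Proof.** The first inequality is clear. Fix an atom $F$ of $\mathcal F_t$ with $Q(F)>0$, and let $g$ agree with $\tilde f$ through stage $t$ and attain $V^S_t(\tilde f)$ on $F$. Let $C$ be a cover for $B$, and put
$$Z=\bigcup\{J_s:\ s>q,\ s\notin C\}.$$
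Let $g'$ follow $g$ on $F$ at the stages in $(t,q]\setminus Z$, and follow $\tilde f$ otherwise. This is a strategy.

Consider the payoffs on $F$. At the stages up to $p$, and at the stages $s>q$ outside $C$, the payoffs of $g'$ and $\tilde f$ coincide. If $i\in S\setminus C$, then $J_i\cap Z=\emptyset$, since otherwise some link would avoid $C$. Hence $u_i(g')=u_i(g)$. It follows that on $F$,
$$U_w(g')-U_w(\tilde f)\ge U^S(g)-U^S(\tilde f)-w(C)-w(B\setminus S).$$
Off $F$ the strategies $g'$ and $\tilde f$ agree, so by optimality the left side has nonpositive $Q$-expectation given $F$. Take the infimum over $C$. ∎

**Proof of Proposition 1.** Fix $H>n$. We cut $(n,H]$ into nested blocks according to the divergence they carry. The cuts come from a randomly shifted grid, a device familiar from Arora (1998).

*Step 1: the blocks.* Set $e_t=0$ for $t<n$, $e_n=1$, and $e_t=d_t+2^{-t}$ for $t>n$. For $t\ge n$ we have $e([1,t])\le D_t+2\le\delta t$, so $e$ is a $\delta$-schedule.

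Draw $v$ uniformly from the real interval $[0,1)$. For $k\ge0$, call $t\in(n,H]$ a *$k$-cut* if some $y\in v+4^{-k}\mathbb Z$ satisfies
$$e((n,t-1])<y\le e((n,t]).$$
The *$k$-blocks* are the maximal nonempty subintervals of $(n,H]$ without a $k$-cut. Each $(k+1)$-block lies in a $k$-block, and each $k$-block $B$ has $d(B)\le e(B)\le4^{-k}$. Since $e_t>0$ on $(n,H]$, there are no $k$-blocks for large $k$.

The $0$-blocks form a $\delta$-admissible family. Indeed, if the $j$th one ends at $q$, then $(n,q]$ contains at least $j-1$ $0$-cuts. Hence $j\le e((n,q])+2\le D_q+3\le\delta q$.

Let $S_{-1}=(n,H]$. For $k\ge0$ let $S_k$ be the set of stages $t$ for which $I_t$ lies in a $k$-block. These sets decrease and are eventually empty. Put
$$N_k=w(S_k\setminus S_{k+1}),\qquad\lambda_k=2^{-k}\qquad(k\ge-1).$$

For $t\in(n,H]$ and $j\ge0$, the probability over $v$ that $t\notin S_j$ is at most $\min\{1,4^je(I_t)\}$. If $n\notin I_t$, this is the probability that the grid meets an interval of length $e(I_t)$. If $n\in I_t$, the bound equals one.

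For every $x>0$,
$$\sum_{j\ge0}2^{-j}\min\{1,4^jx^2\}\le3\min\{1,x\}.$$
For $x\ge1$ the sum is $2$. For $x<1$, split it at the index $j$ with $y=2^jx\in[1,2)$ to obtain the bound $x(y+2/y)\le3x$.

Apply this with $x=\sqrt{e(I_t)}$ and average over $v$. We may then fix $v$ so that
$$\sum_{k\ge-1}\lambda_kN_k\le6\,\Phi_w(\delta). \tag{2}$$

*Step 2: two consecutive levels.* Fix a strategy $g$, a level $k\ge0$ and a $k$-block $B=(p,q]$. Let
$$X^B_t=V_t^{S_k\cap B}(g)-V_t^{S_{k+1}\cap B}(g).$$
By (V4), $X^B_t$ lies in $[0,N^B]$, where $N^B=w\big((S_k\setminus S_{k+1})\cap B\big)$. Payoffs of $S_k$ in different $k$-blocks use disjoint sets of actions. So (V1) and (V2) give, for $t\in B$,
$$\mathbb E_Q[X^B_t\mid\mathcal F_{t-1}]=X^B_{t-1}-G^{S_k}_t(g)+G^{S_{k+1}}_t(g).$$
Both gaps vanish outside the $k$-blocks. Define
$$z_k(g)=\mathbb E_P\sum_{k\text{-blocks }B=(p,q]}\big(X^B_q-X^B_p\big),\qquad \gamma_k(g)=\mathbb E_P\sum_tG^{S_k}_t(g).$$
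Then $|z_k|\le N_k$ and $\gamma_k\ge0$, and both vanish for large $k$. By (V3),
$$\mathbb E_P\big[U^{S_0}(f)-U^{S_0}(\tilde f)\big]=\sum_{k\ge0}\big(z_k(f)-z_k(\tilde f)\big). \tag{3}$$

Use Lemma 1 with $\lambda=\lambda_k$, applied to $X^B$ when $g=f$ and to $N^B-X^B$ when $g=\tilde f$. Summing over the $k$-blocks yields
$$z_k(f)+\frac{\gamma_k(f)}{1+\lambda_k}-\gamma_{k+1}(f)\le\tfrac32\lambda_kN_k, \tag{4}$$
$$-z_k(\tilde f)+\frac{\gamma_{k+1}(\tilde f)}{1+\lambda_k}-\gamma_k(\tilde f)\le\tfrac32\lambda_kN_k. \tag{5}$$

*Step 3: summing over levels.* Let $\pi_k=\prod_{j\ge k}(1+\lambda_j)$ and $W=\sum_{k\ge0}\lambda_kN_k$. For $k\ge0$ we have
$$1\le\pi_k\le1+4\lambda_k\le5,\qquad 0\le1-1/\pi_{k+1}\le\lambda_k .$$
These follow from $\pi_k\le\exp(2\lambda_k)$, together with $\pi_0\le\frac{15}{4}\exp(1/4)<5$.

Divide (4) by $\pi_{k+1}$ and sum. The gap terms telescope to $\gamma_0(f)/\pi_0\ge0$, so $\sum_kz_k(f)/\pi_{k+1}\le\frac32W$. Since $|z_k|\le N_k$,
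$$\sum_kz_k(f)\le\tfrac52W .$$

Multiply (5) by $\pi_k$ and sum. The gap terms telescope to $-\pi_0\gamma_0(\tilde f)$, so $-\sum_k\pi_kz_k(\tilde f)\le5\gamma_0(\tilde f)+\frac{15}2W$. Therefore
$$-\sum_kz_k(\tilde f)\le5\gamma_0(\tilde f)+\tfrac{23}2W .$$
By (3),
$$\mathbb E_P\big[U^{S_0}(f)-U^{S_0}(\tilde f)\big]\le14W+5\gamma_0(\tilde f). \tag{6}$$

*Step 4: the top level.* For a $0$-block $B=(p,q]$, the set $S=S_0\cap B$ equals $\{t:J_t\subseteq B\}$. Let
$$Y_t=V^S_t(\tilde f)-\mathbb E_Q[U^S(\tilde f)\mid\mathcal F_t].$$
By Lemma 2, $0\le Y_t\le N$, where $N=\kappa_w(B)+w(B\setminus S_0)$. Also $Y_q=0$, and for $t\in B$,
$$\mathbb E_Q[Y_t\mid\mathcal F_{t-1}]=Y_{t-1}-G^{S_0}_t(\tilde f).$$
Lemma 1 with $\lambda=1$ gives $\mathbb E_P\sum_{t\in B}G^{S_0}_t(\tilde f)\le5N$. The $0$-blocks are admissible, so
$$\gamma_0(\tilde f)\le5\big(\Gamma_w(\delta)+N_{-1}\big). \tag{7}$$

The stages outside $S_0$ have total weight $N_{-1}+w([1,n])+w((H,\infty))$. By (6) and (7),
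$$\mathbb E_P\big[U_w(f)-U_w(\tilde f)\big]\le14W+26N_{-1}+25\Gamma_w(\delta)+w([1,n])+w((H,\infty)).$$
By (2), $14W+26N_{-1}\le14(W+2N_{-1})\le84\Phi_w(\delta)$. Let $H\to\infty$. ∎

**Proof of Proposition 2.** We condition on the bad event, as in Marton (1986). Let $x=84R_w(\delta)+w([1,n])$ and $E=\Lambda_n\cap\{L_w>x\}$. Suppose that $\mu(E)\ge e^{-\sqrt n}$, and put $P=\mu(\cdot\mid E)$. For $t\ge n$,
$$D_t(P\Vert\tilde\mu)\le\log\frac1{\mu(E)}+\mathbb E_P\ell_t\le\delta t-3 .$$
Proposition 1 with $Q=\tilde\mu$ gives $\mathbb E_PL_w\le x$, which contradicts the definition of $E$.

Next let $E'=\{-L_w>x\}$, and suppose that $\mu(E')\ge e^{-\sqrt n}$. For $P=\mu(\cdot\mid E')$ and $t\ge n$ we have $D_t(P\Vert\mu)\le\sqrt n\le\delta t-3$. Proposition 1 with $Q=\mu$ and $\tilde f=f^w_\mu$ gives $\mathbb E_P[-L_w]\le x$, again a contradiction. ∎

The lower bound needs two more lemmas. The first is a form of a known lower bound on the distance between product measures (see Kontorovich, 2025). We include a short proof.

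**Lemma 3.** *Let $(\xi_i)$ be finitely many independent random signs with means $x_i\in[0,1]$, and let $\sigma=\min\{1,\Vert x\Vert_2\}$. There is an odd function $\zeta$ of the signs, with values in $[-1,1]$, such that $\mathbb E\zeta\ge0.4\,\sigma$.*

**Proof.** If $x=0$, take $\zeta=0$. Otherwise let
$$\theta_i=\arctan\frac{x_i}{\max\{\Vert x\Vert_2,\Vert x\Vert_2^2\}},\qquad\zeta=\sin\sum_i\theta_i\xi_i .$$
Then $\mathbb E\zeta$ is the imaginary part of $\prod_i\big(\cos\theta_i+\sqrt{-1}\,x_i\sin\theta_i\big)$. Since $\sum_i\tan^2\theta_i\le1$, this product has modulus at least $\prod_i\cos\theta_i\ge\exp(-1/2)$. Since $\sum_ix_i\tan\theta_i=\sigma$, its argument $\sum_i\arctan(x_i\tan\theta_i)$ lies between $\pi\sigma/4$ and $\sigma$. Thus $\mathbb E\zeta\ge\exp(-1/2)\sin(\pi\sigma/4)\ge0.4\,\sigma$. ∎

**Lemma 4.** *Let $\delta n\ge1$ and $\eta>0$. There are a $\delta$-admissible family $(B_j)$ in $(n,\infty)$ and finitely many numbers $y^j_{ts}>0$, indexed by links $(t,s)$ out of $B_j$, such that for each $j$,*
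$$\sum_sy^j_{ts}\le w_t\ \text{ for all }t,\qquad\sum_ty^j_{ts}\le w_s\ \text{ for all }s,$$
*and*
$$\sum_{j,t,s}y^j_{ts}\ge\Gamma_w(\delta)-\Phi_w(\delta)-w([1,n])-\eta .$$

**Proof.** Take a family within $\eta/2$ of the supremum $\Gamma_w(\delta)$. Intersect its members with $(n,\infty)$ and discard the empty ones. The family remains admissible.

A link $(t,s)$ is lost only if $t\le n$ or $n\in I_t$. The stages with $n\in I_t$ weigh at most $\Phi_w(\delta)$, because one unit at $n$ is a $\delta$-schedule. Each $t$ belongs to at most one interval. So $\sum_j\kappa_w(B_j)$ falls by at most $\Phi_w(\delta)+w([1,n])$.

Now drop the links with $s>H$. This lowers each minimal cover weight by at most $w((H,\infty))$, and so lowers their sum by at most $\eta/2$ for large $H$. In a finite bipartite graph with vertex weights $w$, the least weight of a vertex cover equals the greatest total of nonnegative edge numbers whose sum at each vertex is at most its weight. This is the weighted König–Egerváry theorem, a case of max-flow min-cut (see Schrijver, 2003). Apply it to each $B_j$. ∎

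**Proof of Theorem 1(a).** The events $\Lambda_n$ increase, and their union contains $\{h>-\delta\}$ up to a null set. They do not depend on the payoffs or the strategies.

For the average criterion let $n(T)=\lceil\sqrt T\rceil$. Choose $T_0$ so large that
$$\mu\big(\{h>-\delta\}\setminus\Lambda_{n(T_0)}\big)\le\varepsilon/2,\qquad\sum_{T>T_0}2e^{-\sqrt{n(T)}}\le\varepsilon/2,$$
and that for every $T>T_0$, with $n=n(T)$,
$$\delta n\ge\sqrt n+3,\qquad84R_w(\delta)+w([1,n])\le84\rho(\delta)+\varepsilon/2 .$$
Proposition 2 and a union bound prove the claim.

For the discounted criterion use $n(r)=\lceil(1-r)^{-1/2}\rceil$. The same argument applies to each $r$ close to one. It also applies simultaneously to all $r_m=1-1/m$ with $m$ large.

For $r\in[r_m,r_{m+1}]$, the evaluations for $r$ and $r_m$ are at $\ell^1$-distance at most $2/m$, because the derivative in $r$ has $\ell^1$-norm at most $2/(1-r)$. If the strategies do not vary with $r$, then $|L_r-L_{r_m}|\le2/m\le\varepsilon/2$ for large $m$. This proves the last assertion. ∎

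**Proof of Theorem 1(b).** Let $\delta_k=\delta$ if $\delta>0$, and $\delta_k=1/k$ if $\delta=0$. Starting from $H_0=0$, make the following choices for $k=1,2,\dots$ in turn.

1. Choose $n_k\ge k(H_{k-1}+1)$ with $\delta_kn_k\ge1$.
2. Choose an evaluation $w^k$ of the criterion with $w^k([1,n_k])\le1/k$ and $R_{w^k}(\delta_k)\ge\rho(\delta)-1/k$, and with $T\ge k$ or $r\ge1-1/k$, respectively. Write $\Phi_k=\Phi_{w^k}(\delta_k)$ and $\Gamma_k=\Gamma_{w^k}(\delta_k)$.
3. Choose a $\delta_k$-schedule $e^k$ within $1/k$ of the supremum $\Phi_k$.
4. Choose intervals and numbers as in Lemma 4, for $w^k$, $\delta_k$, $n_k$ and $\eta=1/k$.
5. Choose $H_k>n_k$ beyond all these intervals and links, with $w^k((H_k,\infty))\le1/k$.

Call $(n_k,H_k]$ *epoch $k$*. Since $R_{w^k}(\delta_k)=2\Phi_k+(\Gamma_k-\Phi_k)$, at least one of the two cases below occurs.

We use only two outcomes, written $\xi_t=\pm1$, and extend the payoffs arbitrarily to the others. Fix one *safe* action. Let $\chi(a)=0$ for that action and $\chi(a)=1$ for all others.

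*Case 1: $\limsup_k\Phi_k\ge\rho(\delta)/3$.* Let $e_{n_k}=1$ for each $k$, let $e_t=\min\{1,e^k_t\}$ in epoch $k$, and let $e_t=0$ elsewhere. For $n_k\le t<n_{k+1}$,
$$e([1,t])\le H_{k-1}+1+\delta_kt\le(\delta_k+1/k)\,t .$$
Under $\tilde\mu$ the signs are independent and fair. Under $\mu$ they are independent with means $x_t=\sqrt{e_t/2}$. By the strong law of large numbers, $\mu$-almost surely,
$$\ell_t=\sum_{i\le t}\log(1+x_i\xi_i)\le\sum_{i\le t}x_i\xi_i=\tfrac12e([1,t])+o(t).$$
Hence $h\ge-\delta/2\ge-\delta\log2$.

Let $\zeta_t$ and $\sigma_t$ be given by Lemma 3 for the signs in $I_t$, and define
$$u_t=\frac12+\frac13\,\chi(a_{\min J_t})\Big(\zeta_t-\frac{\sigma_t}{10}\Big)\in[0,1].$$
Under either measure, $\zeta_t$ is independent of the action at stage $\min J_t$. The coefficient of $\chi$ has mean $-\sigma_t/30$ under $\tilde\mu$, and mean at least $\sigma_t/10$ under $\mu$.

Every $(\tilde\mu,w^k)$-optimal strategy therefore plays safe at stage $\min J_t$, after every history of signs, whenever $w^k_t\sigma_t>0$. Comparison with a strategy that never plays safe gives
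$$\mathbb E_\mu L_{w^k}\ge\frac1{10}\sum_tw^k_t\sigma_t .$$

For $t$ in epoch $k$ we have $\min\{1,e(I_t)\}\ge\min\{1,e^k(I_t)\}$. Indeed, the left side is one if $n_k\in I_t$, and the two sides are equal otherwise. Thus
$$\mathbb E_\mu L_{w^k}\ge\frac{\Phi_k-3/k}{10\sqrt2},$$
and the upper limit is at least $\rho(\delta)/45$.

*Case 2: $\limsup_k(\Gamma_k-\Phi_k)\ge\rho(\delta)/3$.* Under $\mu$ all signs equal $-1$. Under $\tilde\mu$ the signs at the right endpoints of the chosen intervals, in all epochs, are independent and fair, and the other signs equal $-1$. For $n_k\le t<n_{k+1}$, along the true sequence,
$$\ell_t\le(H_{k-1}+\delta_kt)\log2 .$$
Hence $h\ge-\delta\log2$.

Consider epoch $k$, with intervals $B_j$ and right endpoints $q_j$. Let $F_j$ be the event $\xi_{q_1}=\dots=\xi_{q_{j-1}}=-1$, which is determined before $B_j$ begins. Start from zero payoffs. For each number $y=y^j_{ts}$ pick $i\in J_t\cap J_s$. Add
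$$\frac{y}{3w^k_t}\,\chi(a_i)\,\mathbf 1_{F_j}\quad\text{to }u_t,\qquad\frac{y}{w^k_s}\,\big(1-\chi(a_i)\big)\,\mathbf 1_{F_j\cap\{\xi_{q_j}=1\}}\quad\text{to }u_s .$$

These terms respect the dependence structure and use only outcomes already realized. On any sequence of outcomes, terms of the second kind are active for at most one $j$. If they are active at a stage, that stage comes after $q_j$, and no term of the first kind is active there. The constraints of Lemma 4 thus keep every payoff in $[0,1]$.

The total $U_{w^k}$ is a sum of terms that each involve one action. Let $i\in B_j$, and let $Y_i$ be the sum of the numbers $y$ for which $i$ was picked. No other epoch uses action $i$, so the coefficient of $\chi(a_i)$ in $U_{w^k}$ is
$$Y_i\,\mathbf 1_{F_j}\Big(\frac13-\mathbf 1_{\{\xi_{q_j}=1\}}\Big).$$

The true history before stage $i$ has positive subjective probability. Given that history, the coefficient has subjective mean $-Y_i/6$, since $i\le q_j$. Its true value is $Y_i/3$. Whenever $Y_i>0$, the agent plays safe and a $(\mu,w^k)$-optimal strategy does not. Since $\mu$ is a point mass, the latter strategy also does at least as well on the terms involving any other action. Therefore
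$$\mathbb E_\mu L_{w^k}\ge\frac13\sum_{j,t,s}y^j_{ts}\ge\frac13\Big(\Gamma_k-\Phi_k-\frac2k\Big),$$
and the upper limit is at least $\rho(\delta)/9$. ∎

**Proof of Corollary 1.** If $\rho(0)=0$, choose $\delta$ with $84\rho(\delta)\le\varepsilon/2$ and apply Theorem 1(a) with $\varepsilon/2$. This gives statement 2. Statement 2 implies statement 3 because $|L_w|\le1$. Statement 3 implies statement 1 by Theorem 1(b) with $\delta=0$. ∎

## 5. Final remarks

### 5.1. The exceptional event

In Theorem 1(a) the thresholds $T_0$ and $r_0$ serve all payoff functions, but the exceptional event depends on the payoff function and the strategies. The printed statement of Lehrer and Smorodinsky (2000, Theorem 1) chooses the event before the payoff function. That order of quantifiers cannot be kept, even when $J_t=\{t\}$.

Let the outcomes be independent signs $\xi_t$, fair under $\mu$ and with mean $2^{-t}$ under $\tilde\mu$. Then $h=0$ everywhere. Fix a sequence $\omega^*$, and let one action always pay $0$. Let the other pay $\xi_t-2^{-t-1}$ at the stages where $\omega^*_t=-1$, and $-1$ at the rest.

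The agent takes the second action exactly when $\omega^*_t=-1$, and an informed agent never takes it. Along $\omega^*$ the loss exceeds $1$ at each such stage. These stages have density $1/2$ for almost every $\omega^*$. So no event of positive probability serves all payoff functions bounded by $2$.

### 5.2. Scope

Theorem 1 concerns the worst payoff function allowed by a structure. A particular payoff function may lead to a much smaller loss, even when $\rho(0)>0$. The constants $84$ and $1/45$ have not been optimized. The assumption that actions do not affect outcomes is used in (V1)–(V3) and in Lemma 2, and we make no claim without it.
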